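# Ties and the convergence rate of stochastic $k$-means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long online and mini-batch $k$-means, with their usual count-based learning rate, keep changing their clustering. The answer is governed by boundary stationary points, the fixed points of Lloyd's algorithm at which a data point is equally close to two centroids. We show that each of them can square the running time. On a dataset with $L$ such points, the expected excess cost after $t$ iterations is $O(t^{-2^{-L}})$, under the convention that centroids of empty clusters are discarded. This is tight for every $L\ge1$, and our lower bounds do not need the convention. For two clusters of $n$ points on a line, the worst-case rate is exactly $t^{-2^{-(n-2)}}$. The clustering can take doubly exponential time to settle on the dataset $\{1,\dots,n\}$, and triply exponential time on other datasets.

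## 1 Introduction

Online [2, 10] and mini-batch [12] $k$-means replace the full passes of Lloyd's algorithm by random samples. Tang and Monteleoni [14] give an $O(1/t)$ rate for a version with the flat learning rate $c'/(t_o+t)$. They conjecture the same rate for the count-based learning rate used in practice, shown in Algorithm 1. Their Assumption A excludes *boundary stationary points*, at which a data point lies on the bisector of two centroids.

Such points already occur for $X=\{1,2,3,4\}$, with clusters $\{1\}$ and $\{2,3,4\}$. They are not local minima, so one might expect sampling noise to deal with them quickly. We ask how much time a boundary stationary point costs, and how the costs of several of them combine. We find that they compound by repeated squaring. With two centroids and suitable seeds, the expected rate is $t^{-1/2}$ on $\{0,1,3\}$ and $t^{-1/4}$ on $\{0,2,3,7\}$.

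> **Algorithm 1: Stochastic $k$-means with the count-based learning rate**
>
> **Input:** a list $X$ of $n$ points in $\mathbb R^d$ (repeats allowed), mini-batch size $m\ge1$, seeds $C^0=(c_1^0,\dots,c_k^0)$ in $conv(X)$.
>
> For $t=1,2,\dots$:
> 1. Draw $m$ points of $X$ independently and uniformly.
> 2. Assign each to its closest centroid in $C^{t-1}$, breaking ties by a fixed priority order on the centroids.
> 3. Let $c_r^t$ be the mean of all $N_r^t$ samples assigned to $r$ so far, or the seed if $N_r^t=0$.

**Notation:** A clustering $A$ is a labelled partition of $X$ into at most $k$ nonempty clusters $A_r$. We write $A(x)$ for the label of $x$ and $\mu(A)$ for the tuple of cluster means. The cost is $\phi(C,A):=\sum_x\|x-c_{A(x)}\|^2$, and $\phi(A):=\phi(\mu(A),A)$. Let $A^t$ be the clustering of $X$ induced by $C^t$, and let $\phi^t:=\phi(C^t,A^t)$. The *settling time* and the final cost are
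$$\tau:=\min\{t: A^i=A^t\text{ for all } i\ge t\},\qquad \phi^\infty:=\phi(A^\tau).$$
Tuples carry the Euclidean norm, and $\mathcal F_t$ is the natural filtration. Except in examples, we scale $X$ into the unit ball.

**Empty clusters:** As in worst-case analyses of Lloyd's algorithm [15], but unlike [14], we discard a centroid once its cluster in $A^t$ is empty. This matters only for our upper bound when $k\ge3$. Our lower bounds concern runs on which no cluster empties. For $k=2$ with distinct seeds, no cluster can empty: each update stays in its own convex cell, so the centroids remain distinct, and two distinct points of $conv(X)$ both have nonempty clusters.

## 2 Related work and our contributions

**Stochastic $k$-means.** The closest work is [14], whose framework of stationary and boundary points we adopt. We also follow its use of the drop in cost to force the iterates toward stationary points. Dasgupta, Mahajan and So [4] prove asymptotic convergence for a class of online algorithms on continuous distributions, without rates. Schwartzman [11] bounds the time at which a mini-batch algorithm meets an early-stopping rule. These works do not analyze the delay caused by ties. That a fixed point with a tie may fail to be a local minimum goes back to Selim and Ismail [13].

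**Slow instances.** Lloyd's algorithm can take linearly many iterations on the line with $k=2$ [9], and exponentially many in the plane [15]. Our examples borrow two ideas from these papers: moving one point at a time, and letting each gadget run the next one twice. Our longest example is organized as a counter in a symmetric threshold network, in the spirit of [8]. The new requirement is that every move must take place at an exact tie.

**Compounding delays.** Du et al. [5] build chains of smooth saddles, each of which multiplies the running time of gradient descent by a constant. Exponents that roughly halve at each level of a hierarchy are known for critical branching processes [6] and recursive probabilistic programs [3]. We know of no earlier appearance of such exponents in clustering.

**Our contributions.** Theorem 1 gives a rate for every dataset in terms of its number of boundary stationary points. Under Assumption A this is the $O(1/t)$ rate conjectured in [14], subject to our convention on empty clusters. Theorem 2 gives a matching lower bound when the boundary points form a chain. Theorem 3 applies it to three families of datasets and determines the exact worst case for two clusters on the line.

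## 3 Boundary points, random walks, and tie chains

### 3.1 Stochastic $k$-means as a random walk

The *margins* of a clustering $A$ at centroids $C$ are the numbers
$$\|x-c_s\|^2-\|x-c_{A(x)}\|^2,\qquad x\in X,\ s\ne A(x).$$
We call $A$ a *Voronoi clustering* of $C$ if they are all nonnegative.

**Definition 1 (Stationary and boundary points, after [14]).** A clustering $A$ is *stationary* if its means are distinct and it is a Voronoi clustering of $\mu(A)$. Then $\mu(A)$ is a *stationary point*. We call $A$ and $\mu(A)$ *boundary* if some margin vanishes at $\mu(A)$. Let $L(X,k)$ be the number of boundary stationary points, up to relabelling.

Assumption A says that $L(X,k)=0$. In general, $L(X,k)\le k^n$.

Let $\Sigma_r^t\in\mathbb R^{d+1}$ be $1/m$ times the sum of $(x,1)$ over the samples $x$ assigned to $r$ by time $t$. Then $C^t=\Psi(\Sigma^t)$ once the counts are positive, where $\Psi$ divides the first $d$ coordinates of each block by the last. Put $b(A)_r:=\frac1n\sum_{x\in A_r}(x,1)$, so that $\Psi(b(A))=\mu(A)$. We have
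$$\Sigma^t=\sum_{i=0}^{t-1}b(A^i)+M^t, \tag{1}$$
where $M^t$ is a martingale. Its increments have norm at most $3$ and conditional second moment at most $2/m$. Let $w(t):=\max_{i\le t}\|M^i\|$.

Thus $\Sigma^t$ is a random walk with drift $b(A)$ on the cone of states that induce $A$. If $A$ is a boundary stationary clustering, the drift runs along a wall of this cone.

### 3.2 Tie chains

Resolving one tie may lead straight to another.

**Definition 2 (Tie chain).** Let $B^0,\dots,B^L$ be clusterings with $k$ clusters, where $B^{j+1}$ is obtained from $B^j$ by moving one point $x_j$. For $u\in[0,1]^k$, let $C_j(u)$ have centroids $u_r\mu_r(B^{j-1})+(1-u_r)\mu_r(B^j)$. The sequence is a *tie chain* of length $L\ge1$, with parameter $\gamma\in(0,1]$, if:

- **(a)** For $j<L$, the margin of $x_j$ in $B^j$ against its next cluster vanishes at $\mu(B^j)$.
- **(b)** For $1\le j\le L$ and all $u$, every margin of $B^j$ at $C_j(u)$, other than that of $x_{j-1}$ against its previous cluster, is at least $\gamma\min_r u_r$. For $j=L$ these margins are at least $\gamma$.
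- **(c)** There are seeds in $X$, a priority order, and an ordering of $X$ with the following property. If the points are fed cyclically in that ordering, each to its cluster in $B^0$, then the centroids induce $B^0$ initially and after every point.

Take $u=(1,\dots,1)$ in (b). It shows that for $j<L$ the only Voronoi clusterings of $\mu(B^j)$ are $B^j$ and $B^{j+1}$. In particular the means are distinct, $B^j$ is a boundary stationary clustering, and $\phi(B^{j+1})<\phi(B^j)$. Condition (c) ensures that the start of the chain can survive the first few samples.

Suppose $A^0=B^0$. Let $T_1$ be the first $t$ with $A^t\ne B^0$. Let $T_{j+1}$ be the first $t\ge T_j$ with $A^t\notin\{B^{j-1},B^j\}$. The next lemma holds for every sample path.

**Lemma 1.** *There is $K_0$, polynomial in $n/\gamma$ and independent of $m$, with the following property. Suppose $w(t)\le t/K_0$ for all $t\ge T_1$. Then $T_{L+1}=\infty$, and $A^{T_j}=B^j$ whenever $T_j<\infty$. Moreover, if $T_{j+1}<\infty$ then*
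$$T_j\le K_0\,w(T_{j+1}). \tag{2}$$

In words, the next tie cannot be resolved until the accumulated noise is comparable to the time already spent.

## 4 Convergence analysis of stochastic $k$-means

### 4.1 The upper bound

The cost is almost decreasing, so the algorithm visits stationary points in order of cost. Suppose it reaches a boundary point at time $T$. It is then within distance $O(T)$ of a wall, and its motion across that wall is essentially a centered random walk. Going far beyond the wall would lower the cost irreversibly. Hence it is still at this point at time $t$ with probability $O(T/\sqrt t)$. If $T$ has tail exponent $\alpha<1$, the departure time therefore has tail exponent at least $\alpha/2$. Appendix B makes this precise.

**Theorem 1.** *Fix $X,k,m$ and any seeds in $conv(X)$, and let $L=L(X,k)$. Almost surely, $\tau<\infty$ and $A^\tau$ is a non-boundary stationary clustering. Moreover,*
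$$\Pr(\tau>t)=O\big(t^{-2^{-L}}\big)\qquad\text{and}\qquad E|\phi^t-\phi^\infty|=O\big(t^{-2^{-L}}\big).$$
*The constants depend only on $X,k,m$.*

### 4.2 The lower bound

Since $w(t)$ is typically $O(\sqrt{t/m})$, inequality (2) forces $T_{j+1}\gtrsim mT_j^2$. The first tie survives until time $T$ with probability of order $T^{-1/2}$, the probability that a random walk stays positive. Appendix C combines the two facts.

**Theorem 2.** *Suppose $X$ has a tie chain of length $L$, and use the seeds and priority order in (c).*

1. *For every $m\ge1$,*
$$\Pr(\tau>t)=\Omega\big(t^{-2^{-L}}\big)\qquad\text{and}\qquad E|\phi^t-\phi^\infty|=\Omega\big(t^{-2^{-L}}\big).$$
2. *There is $\theta>0$, with $1/\theta$ polynomial in $n$, $L$ and $1/\gamma$, such that for every $m\ge1/\theta$,*
$$\Pr\big\{\tau\ge(\theta m)^{2^{L-1}-1}\big\}\ge0.9.$$

**Remark:** Part 1 also holds for uniform seeding and for $k$-means++ [1], with priority given by order of selection, since both produce the required seeds with positive probability. It concerns the unconditional expectation. It does not contradict an $O(1/t)$ bound conditioned on an event of probability $1-\delta$, which is the form used in [14]. Part 2 shows that for large mini-batches the delay is typical. By comparison, Lloyd's algorithm started at $\mu(B^0)$ changes its clustering at most $L$ times, however it breaks ties.

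## 5 Examples

**Proposition 1.** *The following tie chains exist.*

1. *For every $n\ge3$, one of length $n-2$ with $k=2$, on a set $X_n$ of $n$ points on the line. One may take $X_3=\{0,1,3\}$ and $X_4=\{0,2,3,7\}$.*
2. *For every $k\ge2$, one of length $k-1$ on $\{1,\dots,n\}$, where $n=k(k+1)/2+1$. After scaling, $\gamma=\Omega(n^{-2})$.*
3. *For every $k\ge3$, one of length $2^k-3$ on $O(k)$ points in dimension $O(k)$. After scaling, $\gamma=2^{-O(k)}$.*

For $k=2$ on the line, every stationary clustering with two clusters is one of the $n-1$ splits of the sorted data. An optimal split is not boundary, because moving a tied point would lower its cost. Hence $L(X,2)\le n-2$. Together with Theorems 1 and 2, this gives the following.

**Theorem 3.**

1. *For $k=2$, every $m$, and distinct seeds, $E|\phi^t-\phi^\infty|=O(t^{-2^{-(n-2)}})$ on every dataset of $n\ge3$ points on the line. This order is attained on $X_n$.*
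2. *On $\{1,\dots,n\}$ with $n=k(k+1)/2+1$ and suitable seeds, $E|\phi^t-\phi^\infty|=\Omega(t^{-2^{-(k-1)}})$ for every $m$. For all $m$ above a polynomial in $n$, we have $\tau\ge2^{2^{\Omega(\sqrt n)}}$ with probability at least $0.9$.*
3. *There are datasets of $n=O(k)$ points, with seeds, on which $E|\phi^t-\phi^\infty|=\Omega(t^{-2^{-(2^k-3)}})$ for every $m$. For all $m$ above $2^{O(n)}$, we have $\tau\ge2^{2^{2^{\Omega(n)}}}$ with probability at least $0.9$.*

**Remark:** All three parts hold whether or not centroids of empty clusters are discarded. For instance, online $10$-means on $\{1,\dots,56\}$ with random seeds converges in expectation no faster than $t^{-1/512}$. With discarding, Theorem 1 and part 3 place the worst exponent on $n$ points between $2^{-2^{O(n\log n)}}$ and $2^{-2^{\Omega(n)}}$.

## 6 Discussion and open problems

The delays come from the memory of the count-based rate. Samples collected up to time $T$ leave a bias of order $T/t$, which protects the next tie against noise of order $t^{-1/2}$.

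Three questions remain. First, if a centroid with an empty cluster is kept, it waits at a random position and may create ties that $L(X,k)$ does not count. We have no upper bound for that variant when $k\ge3$. Second, for $m=1$ we bound the tail of $\tau$ from below, but not its median. Third, on $\{1,\dots,n\}$ a tie occurs when adjacent cluster sizes differ by two, and resolving it is a move of the one-dimensional sandpile model [7]. Our chain is a single avalanche. What is the exact exponent when several avalanches run at once?

## Appendix A: supplementary materials to Section 3

**Proof of Lemma 1.** Let $b$ be a convex combination of the vectors $b(B^j)$. Its count coordinates are at least $1/n$. So there is $K_1\ge1$, polynomial in $n$, such that whenever $\|\Sigma^t/t-b\|\le1/K_1$, each margin at $C^t$ is within $K_1\|\Sigma^t/t-b\|$ of its value at $\Psi(b)$. Put $\Gamma:=2K_1/\gamma$ and $K_0:=48\Gamma^2$.

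We prove by induction that, if $T_j<\infty$,
$$\|\Sigma^{T_j}-T_j\,b(B^{j-1})\|\le12\Gamma\, w(T_j). \tag{3}$$
For $j=1$ this follows from (1).

Assume (3). Its right side is at most $T_j/(4\Gamma)$, so the margins at time $T_j$ are within $\gamma/8$ of those at $\mu(B^{j-1})$. By (b), $A^{T_j}\in\{B^{j-1},B^j\}$. By the definition of $T_j$, it equals $B^j$.

Suppose $t:=T_{j+1}$ is finite. Let $a$ be $T_j$ plus the number of $i\in[T_j,t)$ with $A^i=B^{j-1}$. By (1) and (3),
$$\Sigma^t=a\,b(B^{j-1})+(t-a)\,b(B^j)+e,\qquad \|e\|\le\frac a{4\Gamma}+2w(t)\le\frac t{2\Gamma}.$$
The image of $\Sigma^t-e$ under $\Psi$ is $C_j(u)$, where
$$u_r=\frac{a|B_r^{j-1}|}{a|B_r^{j-1}|+(t-a)|B_r^j|}\ge\frac a{2t}.$$
Since $A^t\notin\{B^{j-1},B^j\}$, one of the margins listed in (b) is nonpositive at $C^t$. At $C_j(u)$ that margin is at most $K_1\|e\|/t\le\gamma/4$. This is impossible if $j=L$.

If $j<L$, then (b) gives $a\le\Gamma\|e\|\le a/4+2\Gamma w(t)$. Hence $T_j\le a\le3\Gamma w(t)$, which proves (2). Also $\|\Sigma^t-t\,b(B^j)\|\le3a+\|e\|\le12\Gamma w(t)$, which is (3) for $j+1$. ∎

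## Appendix B: Proof of Theorem 1

Here $K$ and $c$ are positive constants that depend only on $X,k,m$ and may change from line to line. Centroid tuples are restricted to the labels not yet discarded. Let
$$\Delta^t:=\phi^t-\phi(A^t)=\sum_r|A_r^t|\,\|c_r^t-\mu_r(A^t)\|^2 .$$

There are finitely many clusterings, so we can fix $\rho_0>0$ such that:

- **(i)** if $\|C-\mu(A)\|\le\rho_0$, every Voronoi clustering of $C$ is a Voronoi clustering of $\mu(A)$;
- **(ii)** two clusterings with the same labels have means that are equal or more than $2\rho_0$ apart.

We then take, in this order, $\rho\le\rho_0$ small, $\delta$ small compared with $\rho^3$, and $t_{\min}$ large. In particular, distinct costs $\phi(A)$ differ by more than $2\delta$, and $3t_{\min}^{-3/4}\le\delta$.

### B.1 Regular times

Call $t$ *regular* if $t\ge t_{\min}$ and the following hold:

- **(R1)** $N_r^t\ge t/(2n)$ for every remaining centroid;
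- **(R2)** $\|M^t\|\le t^{5/8}$;
- **(R3)** $\phi^t+\frac1n\sum_{l=i}^{t-1}\Delta^l/l\le\phi^i+t^{-3/4}$ for all $i\in[t/2,t]$.

**Lemma 2.** *The probability that $t$ is not regular is at most $K\exp(-ct^{1/4})$.*

**Proof.** At each iteration, a remaining centroid receives a sample with conditional probability at least $1/n$. Azuma's inequality therefore gives the bound for (R1). It also gives the bound for (R2).

Suppose (R1) holds at time $l$. Evaluating $C^{l+1}$ on the clustering $A^l$ gives $\phi^{l+1}-\phi^l\le\xi_l+K/l^2$, where
$$\xi_l:=\sum_r\frac{2|A_r^l|}{N_r^l}\Big\langle c_r^l-\mu_r(A^l),\ \sum_{x}(x-c_r^l)\Big\rangle$$
and the inner sum is over the new samples assigned to $r$. Since $l/(2n)\le N_r^l\le ml$,
$$E[\xi_l\mid\mathcal F_l]\le-\frac{2\Delta^l}{nl},\qquad |\xi_l|\le \frac{K\sqrt{\Delta^l}}{l}.$$

Put $Z_l:=\xi_l+\Delta^l/(nl)$, or $Z_l:=0$ if (R1) fails at $l$. By Hoeffding's lemma, $E[e^{ctZ_l}\mid\mathcal F_l]\le1$ for all $l\ge t/2$ if $c$ is small. By Markov's inequality, $\sum_{l=i}^{t-1}Z_l$ exceeds $t^{-3/4}/2$ with probability at most $\exp(-ct^{1/4}/2)$. The terms $K/l^2$ add up to $O(1/t)$. A union bound over $i$, and over failures of (R1) in $[t/2,t]$, completes the proof. ∎

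### B.2 Epochs

Fix an integer $T_0\ge t_{\min}$, and let $\zeta$ be the first irregular time from $T_0$ on. In this subsection all times lie in $[T_0,\zeta)$. Applying (R3) on successive dyadic intervals gives, for $i\le j$,
$$\phi^j+\frac1n\sum_{l=i}^{j-1}\frac{\Delta^l}l\le\phi^i+3i^{-3/4}. \tag{4}$$

Call $t$ *calm* if $\Delta^t\le\delta$. Then $A^t$ is stationary by (i); its means are distinct because they lie in disjoint convex cells. Costs are bounded, so by (4) every interval $[i,Ki]$ contains a calm time.

The *rank* of a calm time $t$ is the pair consisting of $\phi(A^t)$ and the number of remaining centroids. Both entries are nonincreasing along calm times, the first by (4) and the choice of $\delta$. An *epoch* is the set of all calm times of one rank. Epochs follow one another, and their number is bounded.

An epoch with first time $T$ is *boundary* if $C^*:=\mu(A^T)$ is. The point $C^*$ determines the rank, so there are at most $L$ boundary epochs.

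**Lemma 3.** *If an epoch starts at $T$ and contains $U$, then $\|C^i-C^*\|\le\rho$ for $T\le i\le U$. If it is not boundary and $U\ge KT$, then $A^i=A^T$ for all $i\in[T,\zeta)$.*

**Proof.** No centroid is discarded between $T$ and $U$, and (4) gives $\sum_{l=T}^{U-1}\Delta^l/l\le2n\delta$. The centroids start within $\sqrt\delta\le\rho/4$ of $C^*$, and at step $l$ they move by at most $K/l\le\rho/4$.

To leave the ball of radius $\rho$, they must take steps of total length at least $\rho/4$ from the shell $\rho/2\le\|C^l-C^*\|\le\rho$. In that shell, $\Delta^l\ge\rho^2/4$ by (ii). These steps would contribute at least $\rho^3/(16K)$ to the sum, contradicting the choice of $\delta$.

If $C^*$ is not boundary, then by (i) the whole ball induces $A^T$. As long as the clustering has been $A^T$ since time $T$, (1), (R1) and (R2) give $\|C^i-C^*\|\le K(T+i^{5/8})/i$. This is below $\rho$ once $i/T$ exceeds a constant. The second claim follows by induction on $i\ge U$. ∎

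**Lemma 4.** *Let $T$ be a stopping time at which a boundary epoch starts. Given $\mathcal F_T$, the probability that this epoch contains a time at least $U$ is at most $KT/\sqrt U$.*

**Proof.** We may assume that $U$ is large and $U\ge4T^2$. Suppose the epoch contains $U'\ge U$. Call $B$ a *twin* if $B$ is stationary with $\mu(B)=C^*$. The clustering $A^T$ is a twin, and there may be others. All twins have the same cost $\phi^*$. For $T\le i\le U'$, put
$$\varepsilon_i:=\|C^i-C^*\|,\qquad y_i:=T+\#\{l\in[T,i):A^l\text{ is not a twin}\}.$$

*Step 1: few iterations use a non-twin.* For a twin $B$, we have $\sum_{x\in B_r}(x-c_r^*)=0$ for each $r$. So (1), (R1), (R2) and Lemma 3 give
$$\varepsilon_i\le\min\{\rho,\ K(y_i+i^{5/8})/i\}.$$

Let $g$ be a margin of a twin, and let $g_-$ be its negative part. Reassigning the one point involved shows that $\phi^i\le\phi^*+n\varepsilon_i^2-g_-(C^i)$. Since $\phi^{U'}\ge\phi^*$, (4) yields
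$$g_-(C^i)+\frac1n\sum_{l=i}^{U'-1}\frac{\Delta^l}l\le n\varepsilon_i^2+3i^{-3/4}. \tag{5}$$
By (i) and (ii), $\Delta^l\ge\rho_0^2$ when $A^l$ is not a twin. Hence, for $i\le j\le\min(2i,U')$,
$$y_j\le y_i+K(i\varepsilon_i^2+i^{1/4})\le\big(1+K\min\{\rho,y_i/i\}\big)\,y_i+Ki^{1/4}. \tag{6}$$
For the last inequality, consider the cases $y_i\le i^{5/8}$ and $y_i>i^{5/8}$ separately.

The constant in (6) does not depend on $\rho$, so we may assume $1+K\rho\le1.1<2^{1/4}$. Iterating (6) along $i=2^aT$ gives $y_i\le1.1^aT+Ki^{1/4}$. Thus the ratios $y_i/i$ have a bounded sum along this sequence, and the factors in (6) have a bounded product. Iterating (6) again, and then using (5), we obtain for all $i\in[T,U']$
$$y_i\le K(T+i^{1/4}),\qquad i\,g_-(C^i)\le K(T^2/i+i^{1/4}). \tag{7}$$

*Step 2: the case of one twin.* Choose a margin $g$ of $A^T$ that vanishes at $C^*$, and let $\Lambda$ be its linearization from Lemma 7. Let $Y$ be the centered random walk, started at $0$, whose steps are the increments that $\Lambda(\Sigma)$ would have if every batch after time $T$ were assigned according to $A^T$. Then
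$$\Lambda(\Sigma^i)=Y_{i-T}+O(y_i),\qquad \|\Sigma^i-i\,b(A^T)\|\le K(y_i+i^{5/8}).$$
By Lemma 7 and (7), $Y_{i-T}\ge-K(T+i^{1/4})$ for all $T\le i\le U$. By Lemma 8, this has probability at most $KT/\sqrt U$.

*Step 3: the case of several twins.* Let $G(C)$ be the vector of all differences $\|x-c_{B'(x)}\|^2-\|x-c_{B(x)}\|^2$, over twins $B,B'$ and points $x$ with $B(x)\ne B'(x)$. Each entry is a margin of $B$, and its negative is a margin of $B'$. By (7), for $U/2\le i\le U$,
$$\|G(C^i)\|\le KU^{-3/4},\qquad \varepsilon_i\le KU^{-3/8}, \tag{8}$$
and at most $K\sqrt U$ of these iterations use a non-twin.

Consider the increments of $\|G(C^i)\|^2$ from time $U/2$ on. Stop them at $\zeta$, at the first discard, or at the first failure of (8). Each has size $O(U^{-7/4})$.

At an iteration that uses a twin, the expected increment of $G$ is $O(\varepsilon_i/U+U^{-2})=O(U^{-11/8})$. With probability at least $n^{-m}$, the batch consists of copies of a point $x$ on which this twin differs from another. Such an $x$ is equidistant from two distinct centroids of $C^*$, so it is bounded away from both. This batch therefore changes an entry of $G$ by at least $c/U$. The expected increment of $\|G\|^2$ is thus at least $cU^{-2}-KU^{-17/8}$.

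On the event under study, these conditional expectations, including those at non-twin iterations, sum to at least $c/U$ over $[U/2,U]$. By (8), the increments themselves sum to at most $KU^{-3/2}$. By Azuma's inequality, this has probability at most $e^{-c\sqrt U}$. ∎

### B.3 Completing the proof

**Proof of Theorem 1.** Condition on $\mathcal F_{T_0-1}$. Let $U_j$ be the supremum of the $j$-th boundary epoch, or $0$ if there is none, and put $U_0:=T_0$.

Consecutive calm times are within a constant factor of each other. By Lemma 3, so are the ends of any non-boundary epoch other than the last. Hence the $j$-th boundary epoch, if it exists, starts at a stopping time that is at most $KU_{j-1}$. Lemma 4 gives
$$\Pr(U_j>t)\le E\min\{1,KU_{j-1}/\sqrt t\}.$$
If $\Pr(V>v)\le Dv^{-\alpha}$ for all $v>0$, where $\alpha<1$, then
$$E\min\{1,V/a\}=\frac1a\int_0^a\Pr(V>v)\,dv\le \frac{Da^{-\alpha}}{1-\alpha}.$$
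By induction, $\Pr(U_j>t)\le KT_0\,t^{-2^{-j}}$ for $1\le j\le L$.

On the event $\zeta=\infty$, the last epoch is infinite, so almost surely it is not boundary. By Lemma 3 the clustering is constant from its start, and $\tau\le K\max_{0\le j\le L}U_j$.

By Lemma 2 there is almost surely a last irregular time. Summing over its value $T_0-1$ gives, for $L\ge1$,
$$\Pr(\tau>t)\le\sum_{T_0}Ke^{-cT_0^{1/4}}\,T_0\,t^{-2^{-L}}=O(t^{-2^{-L}}).$$
For $L=0$ we have $\tau\le KT_0$, so $\Pr(\tau>t)\le K\exp(-ct^{1/4})$.

Finally, if $t\ge\tau$ is regular, (1) gives $0\le\phi^t-\phi^\infty\le K(\tau^2+\|M^t\|^2)/t^2$. Costs are bounded and $E\|M^t\|^2\le2t$, so
$$E|\phi^t-\phi^\infty|\le \frac{K\,E\min(\tau,t)^2}{t^2}+\frac Kt=O(t^{-2^{-L}}).\qquad∎$$

## Appendix C: Proof of Theorem 2

Let $\theta:=1/(800LK_0^2)$, with $K_0$ from Lemma 1.

**Lemma 5.** *Let $T$ be an integer with $\theta mT\ge1$. Suppose $T_1\ge T$ and $w(T)\le T/(4K_0)$. Then, with probability at least $0.95$ given $\mathcal F_T$, the run never leaves the chain, it ends in $B^L$, and*
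$$\theta m\tau\ge\theta mT_L\ge(\theta mT)^{2^{L-1}}.$$

**Proof.** Put $t_1:=T$ and $t_{j+1}:=\theta mt_j^2$, so that $t_j\ge T$ for all $j$. By Doob's inequality,
$$\Pr\Big\{\max_{T\le i\le t}\|M^i-M^T\|\ge\frac y{2K_0}\ \Big|\ \mathcal F_T\Big\}\le\frac{8K_0^2t}{my^2}.$$
Apply this with $(t,y)=(2^{a+1}T,2^aT)$ for all $a\ge0$, and with $(t,y)=(t_{j+1},t_j)$ for $j<L$. The total failure probability is at most $40LK_0^2\theta=0.05$.

Otherwise, $w(t)\le t/K_0$ for all $t\ge T$, and $K_0w(t_{j+1})<t_j$ for $j<L$. So Lemma 1 applies. If $T_j\ge t_j$, then (2) forces $T_{j+1}>t_{j+1}$. Hence $T_L\ge t_L$, and $\theta mt_L=(\theta mT)^{2^{L-1}}$.

By Lemma 1 the run stays in the chain, so no cluster empties. By Theorem 1 its final clustering is almost surely not boundary, so it is $B^L$. Therefore $\tau\ge T_L$. ∎

**Lemma 6.** *For each $m$, $\Pr\{T_1\ge T,\ w(T)\le T^{5/8}\}=\Omega(T^{-1/2})$.*

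**Proof.** Let $\Lambda$ linearize the vanishing margin of $B^0$, as in Lemma 7, and put $Y_t:=\Lambda(\Sigma^t)$. Let $t_0$ be a large multiple of $n$. With positive probability, the first $t_0$ batches follow the ordering in (c), and the next $\lceil\sqrt{t_0}\rceil$ batches contain only $x_0$. Condition on this event.

We have $\Sigma^{t_0}=t_0\,b(B^0)$. The later batches move one centroid straight toward $x_0$, by $O(t_0^{-1/2})$ in total. So the clustering remains $B^0$ up to $t_*:=t_0+\lceil\sqrt{t_0}\rceil$. At that time, $Y_{t_*}=\Theta(\sqrt{t_*})$ and $w(t_*)=O(\sqrt{t_*})$.

Let $\sigma$ be the first $t\ge t_*$ with $Y_t\le Kt^{1/4}$ or $\|M^t\|>t^{5/8}$, where $K$ exceeds the constant in Lemma 7. By induction, $A^t=B^0$ for $t<\sigma$. Indeed, the tied margin is positive by Lemma 7, and the others are at least $\gamma-O(t^{-3/8})$. Thus $Y$ is a centered random walk up to time $\sigma$.

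Lemma 8 gives $\Pr(\sigma>t_*+v)=O(\sqrt{t_*/v})$, and hence $E\sigma^{1/4}=O(t_*^{1/4})$. By Azuma's inequality,
$$EY_\sigma^+\le KE\sigma^{1/4}+\sum_{t>t_*}O(t)\Pr(\|M^t\|>t^{5/8})=O(t_*^{1/4}).$$
Fix $t_0$ so large that $Y_{t_*}-EY_\sigma^+\ge1$. For $T\ge t_*$, optional stopping gives
$$E[Y_T;\sigma>T]\ge1,\qquad EY_{\sigma\wedge T}^2\le Y_{t_*}^2+O(E[\sigma\wedge T])=O(\sqrt T).$$
By Cauchy–Schwarz, $\Pr(\sigma>T)=\Omega(T^{-1/2})$. ∎

**Proof of Theorem 2.** For part 1, let $t$ be large and choose $T=\Theta(t^{2^{1-L}})$ with $(\theta mT)^{2^{L-1}}>\theta mt$. By Lemmas 5 and 6, with probability $\Omega(T^{-1/2})=\Omega(t^{-2^{-L}})$ we have $A^t\in\{B^0,\dots,B^{L-1}\}$ and $A^\tau=B^L$. On that event, $\tau>t$ and $\phi^t-\phi^\infty\ge\phi(B^{L-1})-\phi(B^L)>0$.

For part 2, apply Lemma 5 with $T=1$. By Chebyshev's inequality, its hypothesis fails with probability at most $32K_0^2/m\le0.04$. ∎

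## Appendix D: Proof of Proposition 1

In each example, the cluster that holds $x_0$ in $B^0$ has top priority.

### D.1 Two clusters on the line

Put $z_1=a_1=0$ and $b_1=1$. For $1\le i\le n-2$, define
$$z_{i+1}=\frac{a_i+b_i}2,\qquad a_{i+1}=a_i+\frac{z_{i+1}-a_i}{i+1},\qquad b_{i+1}=b_i+\frac{b_i-z_{i+1}}{n-i-1}.$$
Put $z_n=b_{n-1}$ and $X_n=\{z_1,\dots,z_n\}$. The sequences $a_i$ and $b_i$ increase and satisfy $a_i<b_i$, so the $z_i$ increase. By forward induction, $a_i$ is the mean of $z_1,\dots,z_i$. By backward induction, $b_i$ is the mean of $z_{i+1},\dots,z_n$.

For $0\le j\le n-2$, let $B^j$ split the data after $z_{j+1}$. Condition (a) is the definition of $z_{j+2}$. The midpoint of $C_j(u)$ is at least $z_{j+1}$. It lies below the midpoint of $\mu(B^j)$ by at least a positive constant times $\min_ru_r$. That midpoint equals $z_{j+2}$ for $j<n-2$, and is strictly below $z_n$ for $j=n-2$. This gives (b).

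For (c), use seeds $z_1,z_2$ and increasing order. The left centroid stays at $z_1$, and the right centroid stays in $[z_2,b_1]$. Their midpoint therefore stays in $(z_1,z_2]$. ∎

### D.2 Consecutive integers

For $0\le j\le k-1$, let $B^j$ consist of consecutive intervals of sizes $n_r=r+\mathbf 1_{r=k-j}$. The midpoint of the means of clusters $r$ and $r+1$ exceeds the last point of cluster $r$ by the *offset*
$$\tfrac12+\tfrac14(n_{r+1}-n_r).$$
For $r+1=k-j$ the offset is $1$. So the first point of cluster $r+1$ is tied, and moving it left produces $B^{j+1}$. This is (a).

The step from $B^{j-1}$ to $B^j$ moves two means right by $1/2$. At $C_j(u)$, the offset at the border just crossed lies in $[0,1/2]$. The offset at the next border to the left, if there is one, is $1-u_{k-j}/4$. All other offsets lie in $[1/2,3/4]$. Adjacent centroids are at least $1$ apart, so (b) holds with $\gamma=1/2$ before scaling.

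For (c), order each cluster from its middle outward, with each left point before its mirror image. Seed it with its first point. Each centroid then stays in $[\mu_r-1/2,\mu_r]$, so all offsets stay in $[1/4,1]$. ∎

### D.3 An exponentially long chain

Let $h=k-2$. We choose a large constant $\lambda$, and then a much larger integer $W$. Neither depends on $h$. Below, $O(\cdot)$ hides absolute constants, and $o(1)$ tends to $0$ as $W\to\infty$ for fixed $\lambda$, uniformly in $h$.

**The moves.** For $0\le r\le h$, cluster $r$ contains $W$ copies of an *anchor* $a_r$. For $1\le\ell\le h+1$, *level* $\ell$ consists of four vectors $p_\ell,q_\ell,p'_\ell,q'_\ell$. A point of level $\ell$ is either *down*, in cluster $\ell-1$, or *up*, in cluster $\ell$.

Put $\chi_x=1$ for unprimed points and $\chi_x=-1$ for primed points. The *spin* $\sigma_x$ is $\chi_x$ if $x$ is down and $-\chi_x$ if $x$ is up. Let $S_\ell$ be the sum of the spins of level $\ell$, with $S_0=0$. Let $P_\ell$ and $Q_\ell$ count the $p$-type and $q$-type points of level $\ell+1$ that are down.

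Define forward and backward *sweeps*, empty for $\ell=0$, by
$$\mathsf{Fw}_\ell=(p_\ell\!\downarrow,\ \mathsf{Fw}_{\ell-1},\ q_\ell\!\downarrow,\ p'_\ell\!\uparrow,\ \mathsf{Bw}_{\ell-1},\ q'_\ell\!\uparrow),$$
$$\mathsf{Bw}_\ell=(p'_\ell\!\downarrow,\ \mathsf{Fw}_{\ell-1},\ q'_\ell\!\downarrow,\ p_\ell\!\uparrow,\ \mathsf{Bw}_{\ell-1},\ q_\ell\!\uparrow).$$
Each has $4(2^\ell-1)$ moves. A forward sweep turns the spins of level $\ell$ from $-1$ to $+1$, and a backward sweep turns them back.

In $B^0$ all spins are $-1$. The chain moves $z:=p_{h+1}$ down and then performs $\mathsf{Fw}_h$, so its length is $2^k-3$. Along the chain, each level $\ell\le h$ is in one of four situations:

| $(P_\ell,Q_\ell)$ | State of level $\ell$ |
|---|---|
| $(1,1)$ | all spins are $-1$ |
| $(2,1)$ | a forward sweep |
| $(2,2)$ | all spins are $+1$ |
| $(1,2)$ | a backward sweep |

The vector $q_{h+1}$ is used only to define the geometry, and we omit it from $X$. We add the point $z':=z+2De$, where $D:=\|z-\mu_h(B^0)\|$ and $e$ is a unit vector orthogonal to all anchors and levels. Cluster $h+1$ of $B^0$ is $\{z,z'\}$. Its mean is $z+De$, so $z$ is tied.

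**The geometry.** We prescribe inner products, using parameters $\alpha_x,\beta_x$ chosen below. Put $\|a_r\|^2=\lambda^rW^{-3/2}$. For $x,y$ in level $\ell$, put
$$\langle x,y\rangle=(\mathbf 1_{x=y}+\chi_x\chi_y)\lambda^\ell,\qquad\langle x,a_{\ell-1}\rangle=50\lambda^\ell/W.$$
If $\ell\le h$, also put $\langle x,a_\ell\rangle=(50-\chi_x\beta_x)\lambda^\ell/W$ and
$$\langle x,p_{\ell+1}\rangle=\langle x,p'_{\ell+1}\rangle=-\chi_x\alpha_x\lambda^\ell,\qquad\langle x,q_{\ell+1}\rangle=\langle x,q'_{\ell+1}\rangle=-4\chi_x\lambda^\ell .$$
All other inner products are zero.

To see that such vectors exist for bounded parameters, divide level $\ell$ by $\lambda^{\ell/2}$ and each anchor by its norm. The diagonal blocks of the resulting matrix are at least $I$. Each row has boundedly many other nonzero entries, each of size $O(\lambda^{-1/2})+o(1)$. So the matrix is at least $I/2$, and it is a Gram matrix in dimension $O(k)$.

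For $r\le h$, every centroid we need has the form
$$c_r=\frac{Wa_r+\sum_y\omega_yy}{W+\sum_y\omega_y},\qquad \omega_y\in[0,1], \tag{9}$$
where $y$ ranges over levels $r$ and $r+1$. In particular, $W\|c_r\|^2/\lambda^r=o(1)$. The last centroid lies on the segment $[z,z']$.

**Making the ties exact.** For $x$ in level $\ell\le h$, put
$$H_x:=\frac{\chi_xW}{2\lambda^\ell}\big(\|x-c_\ell\|^2-\|x-c_{\ell-1}\|^2\big).$$
The margin of $x$ against its other possible cluster is $2\lambda^\ell\sigma_xH_x/W$. At the means of a clustering, expanding (9) gives
$$H_x=\beta_x+\sigma_x+S_\ell+\alpha_xP_\ell+4Q_\ell+R_x/\lambda+o(1). \tag{10}$$
Here $R_x=O(1)$ is the contribution of level $\ell-1$. For $q$-type $x$, it is $R_x=2\chi_xS_{\ell-1}$.

We require $H_x=0$ whenever $x$ is about to move. Given $x$ and the direction of the sweep, the positions of levels $\ell$ and $\ell-1$ at that moment are determined. The positions of level $\ell+1$ are determined up to exchanging primed and unprimed points. That exchange preserves every inner product that enters $H_x$.

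So each level imposes just eight equations. They are linear in its eight parameters, because squared distances are linear in inner products. The only other parameters they involve belong to level $\ell-1$.

Let $S_x^f$ and $S_x^b$ be the values of $S_\ell$ just before $x$ moves in a forward and in a backward sweep. Without the last two terms of (10), the equations are
$$\beta_x+2\alpha_x+3+S_x^f=0,\qquad\beta_x+\alpha_x+9+S_x^b=0.$$
This system is invertible, and its solution is as follows.

| $x$ | $p$ | $q$ | $p'$ | $q'$ |
|---|---|---|---|---|
| $S_x^f$ | $-4$ | $-2$ | $0$ | $2$ |
| $S_x^b$ | $0$ | $-2$ | $4$ | $2$ |
| $\alpha_x$ | $10$ | $6$ | $10$ | $6$ |
| $\beta_x$ | $-19$ | $-13$ | $-23$ | $-17$ |

Suppose the parameters of level $\ell-1$ are within $1$ of these values. Then the coefficients of the exact system for level $\ell$ differ from those above by $O(1/\lambda)+o(1)$. It therefore has a solution within $O(1/\lambda)<1$ of the table. Solving for $\ell=1,\dots,h$ in turn gives (a).

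**Margins at the clusterings of the chain.** We claim that at $\mu(B^j)$,
$$\sigma_xH_x\ge3/\lambda\quad\text{for every }x\ne x_j\text{ in levels }1,\dots,h, \tag{11}$$
with no exception when $j=L$.

Up to $O(1/\lambda)$, the value of $H_x$ is $\sigma_x+1+S_\ell-S_x^f$ in a forward sweep and $\sigma_x-1+S_\ell-S_x^b$ in a backward sweep. Up to the same error, it is at most $-6$ at $(1,1)$ and at least $6$ at $(2,2)$. Hence $\sigma_xH_x\ge1$ unless level $\ell$ is sweeping and $x$ is its next point to move.

If that point has $p$-type, it is $x_j$. If it has $q$-type, it waits for a sweep of level $\ell-1$ to finish. During the wait, $\sigma_x\chi_x=-1$ if that sweep is forward, and $\sigma_x\chi_x=1$ if it is backward. At the end of the wait $H_x=0$. By (10), $\sigma_xH_x$ therefore equals
$$2(4-S_{\ell-1})/\lambda+o(1)\quad\text{or}\quad2(4+S_{\ell-1})/\lambda+o(1),$$
respectively. Only the last move of that sweep brings $S_{\ell-1}$ to its final value $\pm4$, and then $x=x_j$. This proves (11).

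**Margins between consecutive clusterings.** Let $x\ne x_{j-1}$, and consider $\sigma_xH_x$ at $C_j(u)$. It is at least $3/\lambda$ at $u=(1,\dots,1)$ and nonnegative at $u=0$.

If at most one of $c_{\ell-1},c_\ell$ moves, it is a polynomial of degree at most two in a single coordinate $u_r$, with quadratic coefficient $o(1)$. It is therefore at least $u_r/\lambda$.

If both move, then $x_{j-1}$ is in level $\ell$. Each of the two centroids accounts for half of the change in $S_\ell$ in (10), so the two partial derivatives are both $1+o(1)$ or both $-1+o(1)$. The value at $u$ then lies between the values at two diagonal points whose coordinates are at least $\min_ru_r$. On the diagonal, the one-variable bound applies.

For $j=L$, both endpoint values are at least $3/\lambda$, so the same arguments give the lower bound $1/\lambda$.

The margin of $x_{j-1}$ against its previous cluster is nonnegative throughout. Starting from the tie, its new centroid moves straight toward it and its old centroid moves straight away.

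**The remaining margins.** The following bounds hold for all centroids of the form (9). For a data point $x$ in level $\ell$, put $f_r:=\frac W{2\lambda^\ell}(\|x-c_r\|^2-\|x\|^2)$.

- The prescribed inner products give $f_{\ell-1}\le-45$, and $f_r\ge-40$ for all $r\le h$ outside $\{\ell-1,\ell\}$.
- For $x\ne z$ we have $\|x-c_{h+1}\|\ge\|x-z\|\ge\|x\|$, so $f_{h+1}\ge0$.
- Once $c_{h+1}=z'$, the point $z$ is at distance $2D$ from $c_{h+1}$ and at distance $(1+o(1))D$ from $c_h$.
- The point $z'$ is within $2D$ of $c_{h+1}$. Its squared distance from any other $c_r$ is $4D^2+\|z-c_r\|^2$.
- The anchor $a_r$ is at squared distance $O(\lambda^{r+1}W^{-2})$ from $c_r$. Every other centroid lies in the span of the other vectors. By the bound $I/2$, its squared distance from $a_r$ is at least $\lambda^rW^{-3/2}/2$.

Thus (b) holds before scaling with $\gamma$ depending only on $\lambda$ and $W$. All squared norms are $O(\lambda^{h+1})$, so after scaling $\gamma=2^{-O(k)}$.

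**The start.** Use the seeds $a_0,\dots,a_h,z$. Order the data with $z$ first, then the anchors, then the other level points, and $z'$ last. At the seeds and after every point, the centroids have the form (9).

All spins are $-1$, so the contribution of level $\ell$ to $H_x$ is nonpositive for any weights $\omega_y$. Hence $H_x\le\beta_x+\alpha_x+4+O(1/\lambda)<0$, as required.

It remains to check $z$. It is its own seed, and after each complete round it is tied and is kept by priority. After $R\ge0$ rounds and part of the next, $\|z-c_{h+1}\|=D-D/(2R+1)$. The weights of the members of cluster $h$ then lie in $[R/(R+1),1]$, so $\|z-c_h\|\ge D-O\big(D/(W(R+1))\big)$, which is larger. This proves (c). ∎

## Appendix E: auxiliary lemmas

**Lemma 7 (Linearization at a tie).** *Let $A$ be stationary, and let $g$ be a margin of $A$ that vanishes at $\mu(A)$. Let $\Lambda$ be the differential of $g\circ\Psi$ at $b(A)$. If $N_r^t\ge t/(2n)$ for all labels of $A$, then*
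$$t\,g(C^t)=\Lambda(\Sigma^t)+O\big(\|\Sigma^t-t\,b(A)\|^2/t\big).$$
*For a batch assigned according to $A$, the increment of $\Lambda(\Sigma)$ is bounded, centered and nonconstant.*

**Proof.** The map $g\circ\Psi$ is smooth on a fixed compact convex set that contains $\Sigma^t/t$ and $b(A)$. It is invariant under scaling, so $\Lambda(b(A))=0$. This gives the centering, and Taylor's theorem gives the expansion.

Let $x\in A_r$ be the tied point. Since the means are distinct, $x\ne\mu_r(A)$. A batch consisting of copies of $x$ gives the increment $2n\|x-\mu_r(A)\|^2/|A_r|>0$, so the increment is nonconstant. ∎

The last lemma is a standard persistence estimate. We include a proof because we need its dependence on $y$.

**Lemma 8.** *Let $Y$ be a random walk from $0$ with bounded, centered, nonconstant steps, and let $\kappa\ge0$. There is $K$ such that for all $y,U\ge1$,*
$$\Pr\{Y_i\ge-y-\kappa i^{1/4}\text{ for all }i\le U\}\le Ky/\sqrt U.$$

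**Proof.** We may take $U$ to be an integer. Let $\sigma$ be the time of the first violation, and put $a_U:=E(\sigma\wedge U)^{1/4}$. Both $Y_U^+$ and $\mathbf 1_{\sigma>U}$ are increasing functions of the independent steps, so they are positively correlated by Harris's inequality. Using $EY_U^+\ge c\sqrt U$ and optional stopping,
$$c\sqrt U\Pr(\sigma>U)\le E[Y_U^+;\sigma>U]\le EY_{\sigma\wedge U}^+=EY_{\sigma\wedge U}^-\le K(y+a_U).$$
Hence $a_{U+1}-a_U\le U^{-3/4}\Pr(\sigma>U)\le KU^{-5/4}(y+a_U)$. The product $\prod_U(1+KU^{-5/4})$ converges and $a_1=1$, so $y+a_U=O(y)$. Substituting this into the display proves the lemma. ∎
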